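# Block-Iterative Cross-Entropy Reconstruction from Inconsistent Data Without Vanishing Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Byrne proved that SMART converges to a minimizer of $\alpha\mathrm{KL}(Px,y)+(1-\alpha)\mathrm{KL}(x,p)$, whether or not the nonnegative system $y=Px$ is consistent. MART and its block-iterative relatives take longer steps, but in general they do not converge on inconsistent data. We give a block-iterative method that stores one extra number per equation and contains SMART as a one-block case, and we extend Byrne's theorem to it. The blocks are arbitrary, their order is almost cyclic, and the step weights may be as large as in the consistent theory. For $\alpha=1$ the limit is the minimizer of the misfit that has least $\mathrm{KL}(x,p)$.**

**The method uses a clipping interval, which must contain the data bound and optimal projections and can be chosen explicitly. It also uses a nondecreasing parameter $\tau_m\to\alpha/(1-\alpha)$ with $\tau_{m+1}/\tau_m\to1$ and $\sum1/\tau_m=\infty$. The last condition cannot be dropped. The theorem covers a class of separable strictly convex misfits that includes the Poisson likelihood.**

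**For the misfit $\mathrm{KL}(Px,y)$ and uniformly random blocks, expected error $\varepsilon$ is reached in $O(\kappa^2+\kappa K/(\gamma\varepsilon))$ passes through the data, where the bound for SMART is $K/\varepsilon$. Here $K$ is the cross-entropy from the solution to the prior, $1/\gamma$ is the largest column sum of a block, and $\kappa$ is logarithmic in the number of equations and the relative accuracy.**

## I. Introduction and Background

Let $P$ be a nonnegative $I\times J$ matrix with unit column sums, let $y>0$ be a data vector, and let $p>0$ be a prior image. Write $\mathrm{KL}(u,v)=\sum[u_n\log(u_n/v_n)+v_n-u_n]$. The simultaneous multiplicative algebraic reconstruction technique (SMART) is

$$X_j^{m+1}=(X_j^m)^\alpha p_j^{1-\alpha}\exp\Big(\alpha\sum_iP_{ij}\log\frac{y_i}{PX^m_i}\Big).\tag{1}$$

For $\alpha=1$ this is also the generalized iterative scaling of Darroch and Ratcliff [2]. Theorem 2 of Byrne [1] states that (1) converges to a minimizer of $\alpha\mathrm{KL}(Px,y)+(1-\alpha)\mathrm{KL}(x,p)$. In the later form of that theorem, which needs no rank assumption, the limit for $\alpha=1$ is the minimizer of $\mathrm{KL}(Px,y)$ with least $\mathrm{KL}(x,X^0)$ [3, Th. 10.1]. If $x^*$ is this limit, the error in the objective after $n$ iterations is at most $\mathrm{KL}(x^*,X^0)/n$ [4], [5].

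Every step of (1) uses all the equations. MART [6] uses one at a time, and block-iterative methods [7] use a subset. The column sums of a block are small, so its exponents can be multiplied by a large weight $\gamma$. This rescaling is what makes such methods fast [8]. They converge to the SMART limit when $y=Px$ has a nonnegative solution. For inconsistent data, Byrne observed that MART settles into a cycle. He conjectured that feeding the projections of the cycle back as new data would, when repeated, recover the SMART limit [1, Sec. VII], [9].

Several other remedies for inconsistency are known; see the review [10].

- The relaxation weight can be sent to zero [11], which gives up the long steps.
- The Bregman Finito/MISO method [12] averages one term for each of $N$ blocks, so a new block enters with weight of order $1/N$.
- The variance-reduced Bregman methods of [13] need regularity beyond relative smoothness.
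- Stochastic primal-dual methods [14] converge with constant steps, but do not select the minimum cross-entropy image.
- Extended Kaczmarz methods [15] do select a solution, using additional column steps and a smooth, strongly convex misfit.

We show that the whole of Byrne's theorem holds for a block-iterative scheme that keeps the long steps. Each block performs a MART step toward a running average of its own past projections. The ratio of the image to the prior is then raised to a power close to one. Theorem 1 proves convergence and identifies the limit for almost cyclic orders, under conditions (C1)–(C4) below. Theorem 2 shows that, for random blocks, the factor $\gamma$ gained in the consistent case survives inconsistency, up to logarithms. Section VI shows that the condition $\sum 1/\tau_m=\infty$ is sharp, that the gain over SMART is real, and that feedback from limit cycles can miss the SMART limit.

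Several ingredients come from earlier work. For a fixed regularization parameter, our step is a dual block-coordinate step of the kind used in regularized entropy reconstruction [16] and unbalanced matrix scaling [17]. Changing the parameter during a dual iteration is the idea of diagonal descent [18] and of the annealed Sinkhorn algorithm [19]. Writing SMART in terms of averages is an instance of the duality in [20]. Comparing the expected gain of a step with a duality gap follows Shalev-Shwartz and Zhang [21]. To our knowledge, the new points are convergence to the unregularized SMART limit in a single loop with long steps, and the global bound of Theorem 2.

## II. The Reconstruction Problem

We assume that $P$ has no zero row, and we assume nothing about its rank. We write $|x|=\sum x_j$ and $Px_i=(Px)_i$. Products, quotients and functions of vectors are taken entrywise.

For each $i$, let $\varphi_i$ be strictly convex and continuously differentiable on $(0,\infty)$, with

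$$\varphi_i(y_i)=\varphi_i'(y_i)=0,\qquad \lim_{s\downarrow0}\varphi_i'(s)=-\infty.$$

Define $\varphi_i(0)\le\infty$ as a limit. The misfit is $f(x)=\sum_i\varphi_i(Px_i)$, and $\varphi'(w)$ denotes the vector $(\varphi_i'(w_i))$. The main examples are $\mathrm{KL}(Px,y)$ and the Poisson misfit $\mathrm{KL}(y,Px)$. For $0<\tau\le\infty$ we minimize

$$G_\tau(x)=f(x)+\tau^{-1}\mathrm{KL}(x,p),\qquad x\ge0.$$

The correspondence with (1) is $\tau=\alpha/(1-\alpha)$.

*Proposition 1:* $G_\tau$ has minimizers, and they share one projection $z=Px$, which is positive. Exactly one of them, $x^*$, has least $\mathrm{KL}(x,p)$. It satisfies

$$x^*=p\exp(-\tau P^T\varphi'(z))\qquad\text{if }\tau<\infty,\tag{2}$$

$$P^T\varphi'(z)\ge0,\quad\langle x^*,P^T\varphi'(z)\rangle=0\qquad\text{if }\tau=\infty.\tag{3}$$

For the two main examples, $|z|\le\max(|y|,|p|)$, and $|z|\le|y|$ if $\tau=\infty$.

*Proof:* $G_\tau$ is lower semicontinuous, and it is coercive because $|Px|=|x|$. If a minimizer had $Px_i=0$, the derivative in the direction $(1,\dots,1)$ would be $-\infty$. The uniqueness statements follow from strict convexity. Equations (2) and (3) are the Kuhn–Tucker conditions.

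Differentiating along the ray through $x^*$ gives

$$\langle z,\varphi'(z)\rangle+\tau^{-1}\langle x^*,\log(x^*/p)\rangle=0.$$

In both examples the first inner product is positive if $|z|>|y|$. The second is positive if $|z|=|x^*|>|p|$. ∎

For $w>0$ in $\mathbb R^I$ and $0\le\tau<\infty$, define

$$x(w,\tau)=p\exp(-\tau P^T\varphi'(w)),\qquad H(w)=\sum_i[w_i\varphi_i'(w_i)-\varphi_i(w_i)],$$

$$\Phi(w,\tau)=|x(w,\tau)|-|p|+\tau H(w).$$

Let $D_i(s,\omega)=\varphi_i(s)-\varphi_i(\omega)-\varphi_i'(\omega)(s-\omega)\ge0$, and let $D$ be the sum of the $D_i$. For $f=\mathrm{KL}(Px,y)$ we have $\varphi'(w)=\log(w/y)$, $H(w)=|w|-|y|$ and $D=\mathrm{KL}$. As in [1], the analysis rests on a Pythagorean identity.

*Lemma 1:* If $0<\tau<\infty$ and $f(x)<\infty$, then

$$\mathrm{KL}(x,x(w,\tau))+\tau D(Px,w)=\tau G_\tau(x)+\Phi(w,\tau).\tag{4}$$

*Proof:* Combine the identities

$$\mathrm{KL}(x,x(w,\tau))=\mathrm{KL}(x,p)+\tau\langle Px,\varphi'(w)\rangle+|x(w,\tau)|-|p|$$

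and $D(Px,w)=f(x)-\langle Px,\varphi'(w)\rangle+H(w)$. ∎

## III. Iterative Solutions from Feedback

Fix $0\le a<b$, and let $\operatorname{clip}(s)$ be the point of $[a,b]$ nearest to $s$. Start from a positive vector $w^0$ with entries in $[a,b]$. Step $m$ uses a number $\tau_m\ge0$, a block $B_m\subseteq\{1,\dots,I\}$, and weights $\gamma_i^m$. The weights are positive on $B_m$, vanish elsewhere, and satisfy

$$\sum_i\gamma_i^mP_{ij}\le1\quad\text{for all }j.\tag{5}$$

This is the usual restriction for rescaled block-iterative methods in the consistent case.

*Step 1:* Put $x^m=x(w^m,\tau_m)$ and $q_i^m=\operatorname{clip}(e^{\xi_i^m}Px_i^m)$.

*Step 2:* For $i\notin B_m$, put $w_i^{m+1}=w_i^m$. For $i\in B_m$, let $w_i^{m+1}$ solve

$$\gamma_i^m\log(w_i^{m+1}/q_i^m)=\tau_m[\varphi_i'(w_i^m)-\varphi_i'(w_i^{m+1})].\tag{6}$$

The vector $\xi^m$ allows for errors in the projections and is normally zero. By monotonicity, (6) has a unique solution, which lies between $w_i^m$ and $q_i^m$. Hence $w^m$ stays positive, with entries in $[a,b]$.

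Let $t_i^m$ be the common value of the two sides of (6), with $t_i^m=0$ off $B_m$. Put $x^{m+1/2}=x(w^{m+1},\tau_m)$. For $\tau_m>0$,

$$x^{m+1/2}=x^m\exp(P^Tt^m),\qquad x^{m+1}=p\,(x^{m+1/2}/p)^{\tau_{m+1}/\tau_m}.\tag{7}$$

For $f=\mathrm{KL}(Px,y)$ the step is explicit. With $\theta_i=\gamma_i^m/(\tau_m+\gamma_i^m)$ for $i\in B_m$,

$$w_i^{m+1}=(w_i^m)^{1-\theta_i}(q_i^m)^{\theta_i},\qquad x_j^{m+1/2}=x_j^m\prod_{i\in B_m}\Big(\frac{w_i^m}{q_i^m}\Big)^{(1-\theta_i)\gamma_i^mP_{ij}}.\tag{8}$$

As $\tau_m\to\infty$, the averaging weight $\theta_i$ vanishes, while the image update approaches a full rescaled MART step for the data $w^m$. If $P^T\log(w^m/y)$ is stored, only the pixels that meet $B_m$ need to be evaluated. The cost of a step is then proportional to the number of nonzero entries in its block.

Define

$$c_i^m=\gamma_i^m(Px_i^m-q_i^m)(1-w_i^{m+1}/q_i^m).$$

When $\xi^m=0$ we have $c_i^m\ge0$. Indeed, $Px_i^m>q_i^m$ forces $q_i^m=b$, and $Px_i^m<q_i^m$ forces $q_i^m=a$.

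*Lemma 2:* With sums over $i\in B_m$,

$$|x^{m+1/2}|-|x^m|\le\sum[\gamma_i^m(w_i^{m+1}-q_i^m)-c_i^m],\tag{9}$$

$$\Phi(w^m,\tau_m)-\Phi(w^{m+1},\tau_m)\ge\sum[\gamma_i^m\mathrm{KL}(w_i^{m+1},q_i^m)+\tau_mD_i(w_i^{m+1},w_i^m)+c_i^m].\tag{10}$$

*Proof:* By (5) and the inequality of arithmetic and geometric means,

$$x_j^{m+1/2}\le x_j^m\Big[1+\sum_i\gamma_i^mP_{ij}(w_i^{m+1}/q_i^m-1)\Big].\tag{11}$$

Summing over $j$ gives (9). The definitions of $H$ and $D$ give

$$\tau_m[H(w^{m+1})-H(w^m)]=-\langle w^{m+1},t^m\rangle-\tau_mD(w^{m+1},w^m).$$

Adding this to (9) gives (10). ∎

## IV. The Iterative Method with Almost Cyclic Blocks

In this section we assume the following.

- **(C1)** There are $N$ and $\gamma_0>0$ such that every $i$ lies in at least one of any $N$ consecutive blocks, and $\gamma_i^m\ge\gamma_0$ for $i\in B_m$.
- **(C2)** The sequence $\tau_m$ is nondecreasing, $\tau_1>0$, $\tau_{m+1}/\tau_m\to1$, and $\sum_{m\ge1}1/\tau_m=\infty$.
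- **(C3)** With $x^*$ and $z$ defined for $\tau_\infty=\lim\tau_m$, we have $a<z_i<b$ and $y_i<b$ for all $i$.
- **(C4)** $\xi^m\to0$ and $\sum_{m\ge1}\|\xi^m\|_\infty/\tau_m<\infty$.

For the two main misfits, Proposition 1 shows that (C3) holds with $a=0$ and any $b>\max(|y|,|p|)$. Condition (C2) allows $\tau_m$ to grow linearly with any slope. Below, $m\ge1$, and $C$ denotes positive constants independent of $m$.

*Lemma 3:* The sequence $x^m$ is bounded, $w^m$ stays in a compact subset of $(0,\infty)^I$, and $c_i^m\ge-C\|\xi^m\|_\infty$.

*Proof:* Fix $j$, and put

$$u^m=\log(x_j^m/p_j),\qquad d^m=u^m/\tau_m=-(P^T\varphi'(w^m))_j.$$

Then $d^{m+1}-d^m=(P^Tt^m)_j/\tau_m$. Choose $U>0$ so large that $u^m>U$ implies $q_i^m=b$ whenever $P_{ij}>0$. Call $m$ *high* if $u^m>U$.

If $m$ is not high, the numbers $P_{ij}x_j^m/q_i^m$ are bounded by a constant. By (11) and (7), $u^{m+1}\le U'$ for a constant $U'>0$. If $m$ is high, then $t_i^m\le0$ whenever $P_{ij}>0$, so $d^{m+1}\le d^m$.

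Suppose $m,\dots,m+N-1$ are all high. Since $d^m>0$, some $i$ with $P_{ij}>0$ has $w_i^m<y_i$. Let $l$ be the first of these $N$ indices with $i\in B_l$, and put $\omega=(y_i+b)/2$. If $w_i^{l+1}\le\omega$, the left side of (6) gives $t_i^l\le\gamma_0\log(\omega/b)<0$. Otherwise the right side gives $t_i^l\le-\tau_1\varphi_i'(\omega)<0$. Thus, for a constant $c>0$,

$$d^{m+N}\le d^m-\frac{c}{\tau_{m+N}},\qquad\text{that is,}\qquad u^{m+N}\le\frac{\tau_{m+N}}{\tau_m}u^m-c.\tag{12}$$

By (C2), $\sum_k1/\tau_{m+kN}=\infty$. Since $d^m>0$ at high indices, every run of consecutive high indices is finite.

Consider a run that begins so late that $(\tau_{m+N}/\tau_m-1)U'\le c$ from then on. At its first index $u^m\le U'$. By (12) the same holds at every $N$th index of the run. Since $d^m$ does not increase during the run, $u^m\le U'+c$ at the indices between them. Only finitely many runs begin earlier, so $x_j^m$ is bounded.

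Next, given $i$, choose $j$ with $P_{ij}>0$. We have shown that $(P^T\varphi'(w^m))_j\ge-C/\tau_1$. Also $\varphi_k'(w_k^m)\le\varphi_k'(b)$ for every $k$. So $\varphi_i'(w_i^m)$ is bounded below, and $w_i^m$ is bounded away from zero.

Finally, put $s=e^{\xi_i^m}Px_i^m$. Replacing $Px_i^m$ by $s$ in $c_i^m$ gives a nonnegative number. The replacement changes $c_i^m$ by at most $C\|\xi^m\|_\infty\,s(1+b/q_i^m)$. Both $s$ and $s/q_i^m\le\max(1,s/b)$ are bounded. ∎

*Lemma 4:* If $t^m,\dots,t^{m+N-1}$ all tend to zero along a subsequence of indices $m$, then $x^m\to x^*$ and $w^m\to z$ along that subsequence.

*Proof:* By Lemma 3, it suffices to identify the limit when $x^m\to\bar x$ and $w^m\to\bar w>0$. By (6) and (7), $x^{m+l}\to\bar x$ and $w^{m+l}\to\bar w$ for $0\le l\le N$. Each $i$ is used within these steps with weight at least $\gamma_0$, so (6) gives $\bar w_i=\operatorname{clip}(P\bar x_i)$.

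By (C3), $\bar w_i-z_i$ and $P\bar x_i-z_i$ have the same sign and vanish together. Therefore

$$S=\langle P\bar x-z,\ \varphi'(\bar w)-\varphi'(z)\rangle\ge0,$$

with equality only if $P\bar x=\bar w=z$.

*The case $\tau_\infty<\infty$:* Here $\bar x=x(\bar w,\tau_\infty)$. By (2),

$$\tau_\infty S=-\langle\bar x-x^*,\log\bar x-\log x^*\rangle\le0.$$

Hence $\bar w=z$ and $\bar x=x^*$.

*The case $\tau_\infty=\infty$:* From $P^T\varphi'(w^m)=-\tau_m^{-1}\log(x^m/p)$ we obtain $P^T\varphi'(\bar w)\ge0$, with equality on the support of $\bar x$. Together with (3), this gives

$$S=-\langle\bar x,P^T\varphi'(z)\rangle-\langle x^*,P^T\varphi'(\bar w)\rangle\le0.$$

So $P\bar x=\bar w=z$. For every $x\ge0$ with $Px=z$, Lemma 1 gives

$$\mathrm{KL}(x,x^m)-\mathrm{KL}(x^*,x^m)=\mathrm{KL}(x,p)-\mathrm{KL}(x^*,p)\ge0.\tag{13}$$

Take $x=\bar x$. Since $\mathrm{KL}(\bar x,x^m)\to0$, also $\mathrm{KL}(x^*,x^m)\to0$, and $\bar x=x^*$. ∎

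*Lemma 5:* The whole sequence $w^m$ converges to $z$, and a subsequence of $x^m$ converges to $x^*$.

*Proof:* Put $\psi_m=\Phi(w^m,\tau_m)/\tau_m$ and $e_m=\sum_i\gamma_i^m\mathrm{KL}(w_i^{m+1},q_i^m)$. Apply (4) to $x=x^{m+1}$ and $w=w^{m+1}$, once with $\tau_m$ and once with $\tau_{m+1}$. Dividing each identity by its $\tau$ and subtracting gives

$$\psi_{m+1}\le\frac{\Phi(w^{m+1},\tau_m)}{\tau_m}+\Big(\frac1{\tau_m}-\frac1{\tau_{m+1}}\Big)\mathrm{KL}(x^{m+1},p).$$

By Lemmas 2 and 3,

$$\psi_{m+1}\le\psi_m-\frac{e_m}{\tau_m}+C\frac{\|\xi^m\|_\infty}{\tau_m}+C\Big(\frac1{\tau_m}-\frac1{\tau_{m+1}}\Big).$$

The last two terms are summable, and $\psi_m\ge-G_{\tau_1}(x^*)$ by (4). So $\psi_m$ converges and $\sum e_m/\tau_m<\infty$. It follows that

$$\sum_m(e_m+\dots+e_{m+N-1})/\tau_{m+N}<\infty.$$

By (C2), $e_m+\dots+e_{m+N-1}\to0$ along a subsequence. Since $w^m$ stays in a compact subset of $(0,\infty)^I$, the hypothesis of Lemma 4 holds along it. So $x^m\to x^*$ and $w^m\to z$ along this subsequence.

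By (4),

$$\tau_m^{-1}\mathrm{KL}(x^*,x^m)+D(z,w^m)=G_{\tau_m}(x^*)+\psi_m.$$

The right side converges, and the left side tends to zero along the subsequence. Hence $D(z,w^m)\to0$, and $w^m\to z$. ∎

For $\tau_\infty<\infty$, Lemma 5 and (2) already give $x^m\to x^*$. For $\tau_\infty=\infty$, errors in $w^m$ are magnified by $\tau_m$, so one more argument is needed.

*Lemma 6:* $R_m=\mathrm{KL}(x^*,x^m)$ tends to zero.

*Proof:* Define $R_{m+1/2}$ in the same way, and put $r_m=\sum_i\gamma_i^m\mathrm{KL}(z_i,q_i^m)$. By (7), (9), and Lemmas 3 and 5,

$$\begin{aligned}R_{m+1/2}-R_m&=-\langle z,t^m\rangle+|x^{m+1/2}|-|x^m|\\&\le\sum_i\gamma_i^m\mathrm{KL}(z_i,w_i^{m+1})-r_m+C\|\xi^m\|_\infty=-r_m+o(1).\end{aligned}$$

Put $h_m=\tau_{m+1}/\tau_m-1$. By (7) and boundedness, $x^{m+1}-x^{m+1/2}\to0$. Therefore

$$R_{m+1}-R_{m+1/2}=-h_m\langle x^*,\log(x^{m+1/2}/p)\rangle+o(1)\le h_m(R_{m+1/2}+|p|)+o(1).$$

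Consequently there are numbers $\epsilon_m\to0$ such that

$$R_m\le1\quad\Longrightarrow\quad R_{m+1}\le R_m-r_m+\epsilon_m.\tag{14}$$

Suppose $\limsup R_m>\delta$ for some $0<\delta<1$. By Lemma 5 there are arbitrarily large $n$ with $R_n\le\delta/2$. For each such $n$, let $m$ be the first later index with $R_m>\delta$. By (14), $m-n>N$ when $n$ is large, and then

$$\delta<R_m\le R_{m-N}-(r_{m-N}+\dots+r_{m-1})+o(1),\qquad R_{m-N}\le\delta.$$

So $R_{m-N}\to\delta$ and $r_{m-N},\dots,r_{m-1}\to0$. Since $w^l\to z$, it follows that $t^{m-N},\dots,t^{m-1}\to0$. Lemma 4 now gives $R_{m-N}\to0$, a contradiction. ∎

These lemmas prove the main result. Its last assertion follows from (13), which shows that $\mathrm{KL}(x,x^m)$ is bounded for every minimizer $x$.

**Theorem 1:** *Let $P$, $y$, $p$ and $f$ be as in Section II. Assume (5) and (C1)–(C4). Then $x^m\to x^*$ and $w^m\to Px^*$, whether or not $y=Px$ has a nonnegative solution.*

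1. *If $\tau_\infty=\alpha/(1-\alpha)<\infty$, then $x^*$ is the unique minimizer of $\alpha f(x)+(1-\alpha)\mathrm{KL}(x,p)$.*
2. *If $\tau_\infty=\infty$, then $x^*$ is the nonnegative minimizer of $f$ with least $\mathrm{KL}(x,p)$. Its support contains the support of every nonnegative minimizer.*

To recover Byrne's theorem for $0<\alpha\le1$, take $f=\mathrm{KL}(Px,y)$ and a single block with unit weights. Put

$$\tau_0=0,\qquad\tau_{m+1}=\alpha(\tau_m+1),\qquad a=0,\qquad b>\max(|y|,|p|,|X^0|).$$

If $\alpha=1$, take $p=X^0$. Let $\xi^m=\log(PX^m/Px^m)$. By [1, Lemma 8], $|X^m|\le|p|^{1-\alpha}|y|^\alpha$ for $m\ge1$, so no clipping occurs and $q^m=PX^m$. Induction using (1) and (8) gives

$$X^m=x^m(X^0/p)^{\alpha^m}.$$

Thus $\xi^m=0$ if $X^0=p$, and otherwise $\xi^m$ decays geometrically. Theorem 1 applies and gives $X^m\to x^*$.

For $f=\mathrm{KL}(y,Px)$ and $\tau_\infty=\infty$, Theorem 1 gives an ordered-subsets method whose limit is the maximum likelihood image of least cross-entropy.

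## V. The Iterative Method with Random Blocks

Now let $f=\mathrm{KL}(Px,y)$, $\xi^m=0$ and $a>0$. Partition the equations into $N$ blocks. Choose $\gamma>0$ such that $\gamma\sum_{i\in B}P_{ij}\le1$ for every block $B$ and every $j$. Draw the $B_m$ independently and uniformly, and use the weight $\gamma$ on $B_m$. A *pass* consists of $N$ steps, and its expected cost is of the order of one SMART iteration. Put

$$\kappa=2+\log(b/a),\qquad\mu=\gamma/(\kappa N),\qquad\Phi_m=\Phi(w^m,\tau_m).$$

We use the convex, differentiable function

$$F(x)=\sum_i\max_{a\le\omega\le b}[Px_i\log(\omega/y_i)+y_i-\omega].$$

The maximum is attained at $\omega=\operatorname{clip}(Px_i)$. In particular $F(x)=f(x)$ when no entry of $Px$ is clipped. Define

$$\begin{aligned}g_m&=F(x^m)-\langle Px^m,\log(w^m/y)\rangle+H(w^m)\\&=\sum_i[\mathrm{KL}(q_i^m,w_i^m)+(Px_i^m-q_i^m)\log(q_i^m/w_i^m)]\ge0.\end{aligned}\tag{15}$$

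Since $x^m=x(w^m,\tau_m)$, we also have

$$\tau_mg_m=\Phi_m+\tau_mF(x^m)+\mathrm{KL}(x^m,p).\tag{16}$$

Let $\mathbb E_m$ denote expectation given $B_0,\dots,B_{m-1}$.

*Lemma 7:* If $\tau_m\ge\gamma$, then $\mathbb E_m\Phi(w^{m+1},\tau_m)\le\Phi_m-\mu g_m$.

*Proof:* Each row is drawn with probability $1/N$. It therefore suffices to show that its term in (10) is at least $\gamma/\kappa$ times its term in (15). Write $s,q,w,w'$ for $Px_i^m,q_i^m,w_i^m,w_i^{m+1}$.

First,

$$\gamma\mathrm{KL}(w',q)+\tau_m\mathrm{KL}(w',w)\ge\gamma\min_\omega[\mathrm{KL}(\omega,q)+\mathrm{KL}(\omega,w)]=\gamma(\sqrt q-\sqrt w)^2.$$

The right side is at least $(\gamma/\kappa)\mathrm{KL}(q,w)$. This follows by putting $\rho=\sqrt{q/w}$ in the standard inequality

$$2\rho^2\log\rho-\rho^2+1\le2(1+\log^+\rho)(\rho-1)^2.$$

To verify the inequality, use $\log\rho\le(\rho^2-1)/(2\rho)$ for $\rho\ge1$, and $\log\rho\le2(\rho-1)/(\rho+1)$ for $\rho\le1$.

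Second, put $\sigma=\log(q/w)$. By (8), $w'/q=e^{-(1-\theta)\sigma}$ with $\theta\le1/2$. If $s>q$, then $\sigma\ge0$ and

$$1-w'/q\ge1-e^{-\sigma/2}\ge\sigma/(2+\sigma)\ge\sigma/\kappa.$$

If $s<q$, then $\sigma\le0$ and $w'/q-1\ge|\sigma|/2$. In all cases $c_i^m\ge(\gamma/\kappa)(s-q)\sigma$. ∎

For $x\ge0$, let $\hat x=x$ if $|x|\le|y|$, and let $\hat x=(|y|/|x|)x$ otherwise.

*Lemma 8:* If $b\ge|y|$, then $f(\hat x)\le F(x)+Ia$.

*Proof:* Suppose $|x|>|y|$. For $\lambda\ge|y|/|x|$ we have $\operatorname{clip}(\lambda Px_i)\ge Px_i|y|/|x|$. Hence

$$\frac{d}{d\lambda}F(\lambda x)\ge\sum_iPx_i\log\frac{Px_i/|x|}{y_i/|y|}\ge0.$$

So $F(\hat x)\le F(x)$ in every case. No entry of $P\hat x$ exceeds $b$. Thus $f(\hat x)-F(\hat x)$ is the sum of $\mathrm{KL}(P\hat x_i,a)$ over the rows with $P\hat x_i<a$, and each such term is at most $a$. ∎

Let $x^*$ and $z$ refer to $\tau=\infty$. Put $K=\mathrm{KL}(x^*,p)$ and $f^*=f(x^*)$, and note that $f^*\le f(0)=|y|$. Choose $0<a\le|y|$ and

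$$b=2|y|,\quad w_i^0=\max(y_i,a),\quad m_0=N\lceil\kappa^2\rceil,\quad\tau_m=\gamma+\tfrac\mu2(m-m_0)^+.\tag{17}$$

Define

$$V_m=\Phi_m+\tau_mf^*+K,\qquad W_m=\Phi(w^{m+1},\tau_m)+\tau_mf^*+K.$$

By Lemmas 1 and 2, $0\le W_m\le V_m$ and $V_m=\mathrm{KL}(x^*,x^m)+\tau_m\mathrm{KL}(z,w^m)$.

*Lemma 9:* We have $\mathbb EV_{m_0}\le K+2\gamma Ia$. For $m>m_0$,

$$V_m\le W_{m-1}+\tfrac\mu2[g_m-F(x^m)+f^*],\tag{18}$$

$$\mathbb E_mW_m\le W_{m-1}-\tfrac\mu2[F(x^m)-f^*+g_m].\tag{19}$$

*Proof:* For $m\le m_0$, put $A_m=\Phi_m+\gamma(f^*-Ia)$. Lemma 8 gives $F\ge f^*-Ia$, so $\gamma g_m\ge A_m$ by (16). Lemma 7 then gives $\mathbb E_mA_{m+1}\le(1-1/(\kappa N))A_m$ for $m<m_0$.

Since $x^0\le p$ and $|w^0|\le|y|+Ia$, we have $A_0\le\gamma f^*$. Therefore $\mathbb EA_{m_0}\le e^{-\kappa}\gamma|y|\le\gamma a$, which proves the first assertion.

The function $\tau\mapsto\Phi(w^m,\tau)$ is convex. By (15), its derivative at $\tau_m$ is $g_m-F(x^m)$. This gives (18), and Lemma 7 then gives (19). ∎

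**Theorem 2:** *Let $f=\mathrm{KL}(Px,y)$, with exact projections, uniformly random blocks as above, and the parameters (17).*

1. *Let $n\ge2\kappa$ be an integer. Let $M$ be uniform on $\{m_0+1,\dots,m_0+nN\}$ and independent of the blocks. Then*
$$\mathbb Ef(\hat x^M)-f^*\le\frac{2\kappa K}{\gamma n}+3Ia.$$
2. *If $a<\min_iz_i$, then $x^m\to x^*$ almost surely.*

*Proof:* Sum (19) over $m_0<m\le m_0+nN$, and use $g_m\ge0$ and $W_m\ge0$. This gives

$$\mathbb EF(x^M)-f^*\le\frac{2\kappa}{\gamma n}(K+2\gamma Ia).$$

Lemma 8 and $n\ge2\kappa$ give the first assertion.

For the second, $a<z_i<b$ for all $i$, so $F=f$ near $x^*$. By convexity, $F\ge f^*$. If $F(x)=f^*$, the points near $x^*$ on the segment from $x^*$ to $x$ minimize $f$, so $Px=z$.

By (19), $W_m$ is a nonnegative supermartingale for $m\ge m_0$. Almost surely it converges and $\sum g_m<\infty$. Fix such an outcome. Since $\sum1/\tau_m=\infty$, we have $\tau_mg_m\to0$ along a subsequence. Along it, (16) reads

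$$V_m+\tau_m[F(x^m)-f^*]+\mathrm{KL}(x^m,p)\to K.$$

All three terms are nonnegative. So the subsequence $x^m$ is bounded, and each cluster point minimizes $F$ and has $\mathrm{KL}(x,p)\le K$. The only such point is $x^*$. Hence $\mathrm{KL}(x^m,p)\to K$ and $V_m\to0$ along the subsequence.

Since $0\le W_m\le V_m$, the limit of $W_m$ is zero. By (18), $V_m\to0$ along the whole sequence, and so $\mathrm{KL}(x^*,x^m)\to0$. ∎

For $0<\varepsilon\le|y|$, take $a=\varepsilon/(6I)$, so that $\kappa=2+\log(12I|y|/\varepsilon)$. Expected error at most $\varepsilon$ is then reached in

$$\lceil\kappa^2\rceil+\Big\lceil2\kappa\max\Big(1,\frac{2K}{\gamma\varepsilon}\Big)\Big\rceil\tag{20}$$

passes. This count involves no condition number, no lower bound on the nonzero entries of $P$, and no measure of inconsistency. It improves on the bound $K/\varepsilon$ for SMART when $\gamma\gg\kappa$ and $K/\varepsilon\gg\kappa^2$. If the blocks are $N$ tomographic views, each carrying $1/N$ of every column sum, we may take $\gamma=N$.

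## VI. Comparisons with SMART and MART

We first show that $\tau_m$ cannot be allowed to grow faster than (C2) permits.

*Proposition 2:* Let $f=\mathrm{KL}(Px,y)$ and $\xi^m=0$, and let the blocks be single rows satisfying (5) and (C1). Let $\tau_m$ be positive and nondecreasing, with $\tau_{m+1}/\tau_m\to1$ and $\sum1/\tau_m<\infty$. For every $P,y,p$ there are $a,b$ satisfying (C3) and a starting vector $w^0$ such that $x^m$ does not converge to $x^*$.

*Proof:* Take $0<a<\min z_i$ and $w_i^0=b$. By (8), each use of row $i$ gives

$$\log(w_i^{m+1}/a)\ge(1-\theta_i)\log(w_i^m/a).$$

The weights are bounded by (5). So the product of the factors $1-\theta_i$ is at least some $\eta>0$ that does not depend on $b$. For large $b$ we obtain $w_i^m\ge a(b/a)^\eta>2z_i$ for all $m$.

Suppose $x^m\to x^*$. Fix $i$, and choose $j$ with $P_{ij}x_j^*>0$. By (7) at coordinate $j$, $t_i^m\to0$ along the steps that use row $i$. Since $q_i^m\to z_i$, it follows that $w_i^{m+1}\to z_i$ along those steps, a contradiction. ∎

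The next example shows that the advantage in (20) is not due to a weak bound for SMART.

*Proposition 3:* For every $0<\varepsilon<1/10$ there is an inconsistent system on which SMART, started at $p$, has objective error greater than $\varepsilon$ at every iteration $m\le1/(20\varepsilon)$, while the count (20) is $O(\log^2(1/\varepsilon))$.

*Proof:* Let $\sigma=\sqrt{10\varepsilon}$, $N=2\lceil1/\varepsilon\rceil$ and $p=(e,e^{-1})$. Let $P$ consist of $N$ blocks, each equal to $Q/N$, where

$$Q=\frac12\begin{pmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{pmatrix}.$$

Give both rows the datum $2/N$ in half of the blocks, and $1/(2N)$ in the others. Then $f(x)=\mathrm{KL}(Qx,(1,1))+1/2$. Hence $x^*=(1,1)$, $f^*=1/2$, $K<2$ and $|y|=5/2$. With $\gamma=N$, the count (20) is $O(\log^2(1/\varepsilon))$.

Put $v=\log(x_1/x_2)$ and $T=\tanh(v/2)$. A SMART step with $\alpha=1$ replaces $v\ge0$ by

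$$v-2\sigma\operatorname{artanh}(\sigma T)\ge(1-\sigma^2)v.$$

Initially $v=2$, so $v\ge1$ for $m\le1/(2\sigma^2)$.

Let $k\le\log2$ be the cross-entropy of $((1+\sigma T)/2,(1-\sigma T)/2)$ relative to $(1/2,1/2)$. Minimizing over the scale of $x$ and using Pinsker's inequality gives

$$f(x)-f^*\ge2-2e^{-k}\ge k\ge\sigma^2T^2/2.$$

For $v\ge1$ this exceeds $\sigma^2/10=\varepsilon$. ∎

Finally, consider feedback from limit cycles. MART is run from a positive vector until it reaches a cycle, the data are replaced by projections of the cycle, and the process is repeated. We take the new $i$th datum to be $Px_i$ at the point of the cycle to which equation $i$ is about to be applied.

*Proposition 4:* Let

$$P=\begin{pmatrix}1/3&12/25\\1/3&13/25\\1/3&0\end{pmatrix},\qquad y=(8/3,\ 1/12,\ 1/3)^T.$$

For a nonempty open set of positive starting vectors, MART tends to a cycle whose support differs from that of the SMART limit $x^*$. If the later feedback runs also reach cycles, with positive projections, those cycles cannot converge to $x^*$.

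*Proof:* On the axis $x_2=0$, the misfit is least at $x_1=2^{1/3}$. There $\partial f/\partial x_2=-(\log2)/15<0$. Hence $x_2^*>0$ and $(P^T\log(z/y))_2=0$.

One MART sweep takes $(1,0)$ to $(2,0)$, then to $(1,0)$, and then leaves it fixed. The sweep map is smooth near $(1,0)$. Its Jacobian there is triangular, with eigenvalues $(2/3)^3$ and $8^{-1/25}$. So this cycle attracts all nearby positive vectors, and its second coordinate is zero.

Let $y^{(k)}$ be the successive data, with $y^{(0)}=y$. During run $k$, the factor by which a sweep multiplies $x_2$ tends to

$$\exp\big[(P^T\log(y^{(k)}/y^{(k+1)}))_2\big].$$

This limit is at most one, because $x_2$ stays positive and bounded. For $k=0$ it equals $8^{-1/25}$. Therefore $(P^T\log(y^{(k)}/y))_2\ge(\log8)/25$ for all $k\ge1$. If the cycles converged to $x^*$, then $y^{(k)}\to z$ and this quantity would tend to zero. ∎

Thus the support conjecture of [1, Sec. VII] fails, and so does the feedback conjecture in the form just described. Discarding the original data loses information about pixels that vanish in an early run. The iteration of Section III keeps this information through the relation $x^m=p\exp(\tau_mP^T\log(y/w^m))$.

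## VII. Summary and Conclusions

Byrne's convergence theorem for SMART is the one-block case of a theorem about a block-iterative feedback method. Under (C1)–(C4), the conclusion holds for arbitrary blocks, for weights as large as (5) allows, and for every misfit of Section II. For $\mathrm{KL}(Px,y)$ with random blocks, the number of passes improves on the SMART bound by the block factor $\gamma$, apart from one logarithmic factor and a squared-logarithmic initial phase.

With more than one block, the method is a modification of MART, and the theorems say nothing about MART itself. We have not proved a rate for cyclic orders or for the Poisson misfit. We also do not know whether the logarithms in (20) are necessary.
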